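\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\E{\mathbb E}\def\R{\mathbb R}
\def\cF{\mathcal F}\def\cB{\mathcal B}\def\cE{\mathcal E}\def\cL{\mathcal L}\def\cX{\mathcal X}
\def\bx{\mathbf x}\def\by{\mathbf y}\def\bh{\mathbf h}\def\bt{\mathbf t}\def\bs{\mathbf s}\def\ba{\mathbf a}
\def\eps{\varepsilon}
\def\inn{\mathrm{in}}\def\out{\mathrm{out}}\def\Leb{\mathrm{Leb}}\def\KL{\mathrm{KL}}\def\gap{\mathrm{gap}}

\begin{document}
\title{Exact weak injectivity capacity of deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

For every fixed depth, we determine the widths at which a Gaussian ReLU network begins to determine almost every input from its output. The question reduces to the least number of active gates in each layer, taken over all inputs. For one layer this is the ground state of the $\ell_0$ spherical perceptron, whose limit is known. From the second layer on, only upper bounds on the capacity were available. We prove that the least number of active gates, divided by the input dimension, converges in every layer, and we give a variational formula for the limit. The formula is a recursion over the layers. It uses only scalar nested Gaussian integrals of the kind that appear in fully lifted random duality theory (fl RDT). The object passed from one layer to the next is a measure on $[0,1]$, which records how much Gaussian width the image of the network has at each scale.

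\medskip\noindent{\bf Index Terms: Injectivity; Deep ReLU networks; Random duality; Parisi formula.}

\section{Introduction}

A ReLU gate discards every negative input, so a ReLU network can be inverted only if enough of its gates stay active. How wide a random network must be for this to happen matters whenever the network serves as a generative prior or a forward model \cite{PKLDH}.

For one Gaussian layer the answer is now known. The critical ratio of outputs to inputs was predicted to be about $6.698$ in \cite{MBBDN}. It was approached through fl RDT in \cite{St1}, and a variational formula for it was proved in \cite{Xie}. In \cite{St1} the single layer is presented as a first step towards whole networks. The sequel \cite{St2} formulates the multilayer problem and derives upper bounds.

The difficulty is already visible with two layers. The second layer is a perceptron whose weight vector ranges over the image of the first. That image is random and nonconvex, and it has no product structure or symmetry. To close a recursion one needs a description of such a set that is free of the dimension, decides what the next layer can do, and can be recomputed after that layer. We construct such a description.

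\subsection{Our contributions}

The input dimension $n$ grows, the depth is fixed, and layer $\ell$ has about $\alpha_\ell n$ gates.

\begin{itemize}
\item We attach to a sequence of subsets of spheres a family of measures on $[0,1]$, called its \emph{budgets}. We determine exactly how a Gaussian layer transforms this family (Theorem \ref{thm:transfer}).
\item For ReLU this yields an explicit recursion $\cB_0\to\cB_1\to\cdots$ of families of budgets. It gives the limit of the least number of active gates at every depth (Theorem \ref{thm:main}).
\item Recoverability of almost every input therefore has a sharp threshold in every layer (Corollary \ref{cor:cap}). With $V$ a scalar lifted integral, the threshold is
\[
\alpha_\ell^{(1)}=\sup_{b\in\cB_{\ell-1}}\ \inf_\chi\ \frac{1+\frac12\int db/\chi}{V(\chi)} .
\]
This is the exact value of the weak injectivity capacity that \cite{St2} bounds from above. Replacing the $1$ in the numerator by $2$ gives the exact threshold of the sufficient condition for global injectivity used there.
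\end{itemize}

For $\ell\ge2$ we place the onset of global injectivity between these two thresholds, but we do not locate it. We also do not evaluate the formulas numerically.

\section{Injectivity capacity -- mathematical setup}

Let $m_0=n$ and $m_\ell/n\to\alpha_\ell\in(0,\infty)$. The matrices $A_\ell\in\R^{m_\ell\times m_{\ell-1}}$, $1\le\ell\le L$, have independent standard normal entries. With $z_+=\max(z,0)$ acting on each coordinate, put
\[
G_0(x)=x,\qquad G_\ell(x)=(A_\ell G_{\ell-1}(x))_+,\qquad N_\ell=\min_{x\ne0}\|G_\ell(x)\|_0 .
\]
Deciding whether $N_\ell<n$, or $N_\ell<2n$, is the \emph{$\ell$-extended $\ell_0$ spherical perceptron} of \cite{St2}, where the two thresholds are called the weak and strong injectivity capacities.

We call $G_L$ \emph{weakly injective} if Lebesgue almost every $x$ is the only preimage of $G_L(x)$. This asks for more than recovering one random input with high probability. The next lemma links the counts to injectivity. Part (b) is the criterion of \cite{St2}.

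\begin{lemma}\label{lem:geo}
Almost surely the following hold.

(a) If $N_\ell\ge n+1$ for all $\ell\le L$, then $G_L$ is weakly injective.

(b) If $N_1\ge n$ and $N_\ell\ge2n$ for $2\le\ell\le L$, then $G_L$ is injective.

(c) If, for some $\ell\le L$ and some $x$, fewer than $n$ entries of $A_\ell G_{\ell-1}(x)$ are nonnegative, then $G_L$ is not weakly injective.
\end{lemma}

\begin{proof}
Let $D_I$ keep the coordinates in $I$. On inputs with active sets $I_1,\dots,I_\ell$, the map $G_\ell$ equals $D_{I_\ell}A_\ell\cdots D_{I_1}A_1$. If a nonzero subspace $\mathcal V$ is determined by the earlier layers, then almost surely $D_IA_\ell\mathcal V$ has dimension $\min(|I|,\dim\mathcal V)$ and coordinate support exactly $I$.

In (a), all products that occur have rank $n$. Two different activation patterns give different ranges at the last layer where they differ, since the supports differ. The sum of these ranges has dimension at least $n+1$, and the later layers preserve this. So an input that shares its output with another lies in one of finitely many proper subspaces.

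In (b), two inputs with equal outputs at layer $\ell$ have the same active set $I$ there. The map $D_IA_\ell$ is injective on $\R^n$ if $\ell=1$, and on the sum of any two earlier ranges if $\ell\ge2$. So the outputs at layer $\ell-1$ agree.

In (c), $G_\ell$ is linear of rank less than $n$ on some open set near $x$.
\end{proof}

\subsection{Related technical results}

Constant bounds on the one-layer threshold go back to \cite{PKLDH}. The bound $7.65$ was proved in \cite{MBBDN}. The values $6.7157$ and $6.7004$ were obtained in \cite{St1} on the second and third levels of the fl RDT of \cite{St3}. The one-layer variational formula is proved in \cite{Xie}, and the free energy of the spherical perceptron with a bounded continuous potential in \cite{OAI}. See also \cite{CM}, and \cite{CCGM} for upper bounds with a general prior on the sphere. For two, three and four layers, \cite{St2} reports the bounds $8.267$, $9.49$ and $10.124$. We know of no earlier proof that a threshold exists for a layer beyond the first.

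We use several known ideas. Enriching a model by hierarchical Gaussian fields and working at an extremal value of their parameters is Mourrat's method \cite{Mo1}. Its row-by-row use for perceptrons appears in \cite{CCGM}. Control and martingale forms of Parisi functionals come from \cite{AC,Mo2}, and were used for nonconvex spin glasses in \cite{BM,CHI}. Scalar controls with a quadratic budget describe the algorithmic thresholds of one layer \cite{MZ,HSS}. The covariance estimate in Lemma \ref{lem:gibbs}(d) is that of stochastic localization \cite{El}.

We also rely on the fact that, given a Gibbs configuration, the Gaussian fields have a log-concave law, to which the Brascamp--Lieb inequality applies. This device is used in \cite{CHI} and in the work that it follows, and in \cite{CHI} a symmetry removes the conditioning. Our sets have no symmetry, so we cut them into pieces on which the conditioning is irrelevant.

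\subsection{Free energy view}

For $\zeta,s\ge0$ and a standard normal vector $Z$, the \emph{step} of level $\zeta$ and variance $s$ is
\[
T_{\zeta,s}F(Y)=\zeta^{-1}\log\E\, e^{\zeta F(Y+\sqrt sZ)},\qquad T_{0,s}F(Y)=\E F(Y+\sqrt sZ).
\]
Consider finitely many steps, each acting on one block of the variables of $F$. The \emph{lifted value} of $F$ is obtained by composing them, with larger levels further inside, and evaluating at the origin. Steps of equal level commute. If they also act on the same block, they merge and their variances add.

We specify steps in two ways.
\begin{itemize}
\item A \emph{probe} is a pair $(r,e)$ of positive numbers. It stands for the step of variance $r^2$ and level $2e/r^2$. A \emph{price} $p=((r_j,e_j)_{j\le k},\pi)$ is a list of probes together with a number $\pi>0$.
\item A \emph{profile} is a piecewise linear, concave, nondecreasing function $\chi$ on $[0,1]$ that is positive on $(0,1]$. A linear piece of length $s$ and slope $\zeta$ stands for $T_{\zeta,s}$. Let $\cX$ be the set of profiles with $\chi(0)>0$.
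\end{itemize}
For an activation $\sigma$ and a potential $f$, put
\begin{equation}\label{eq:F}
F(z,Y)=Y\sigma(z)-\Big(\sum_je_j\Big)\sigma(z)^2+\pi f(z),\qquad z,Y\in\R .
\end{equation}
The \emph{one-gate free energy} $U_{\sigma,f}(\chi,p)$ is the lifted value of
\begin{equation}\label{eq:terminal}
(w,Y)\longmapsto\sup_z\Big[F(z,Y)-\frac{(z-w)^2}{2\chi(0)}\Big],
\end{equation}
where the pieces of $\chi$ act on $w$ and the probes act on $Y$. If $\chi(0)=0$, (\ref{eq:terminal}) means $F(w,Y)$. With no probes and $\pi=1$ we write $U_f(\chi)$.

A \emph{budget} is a finite measure $b$ on $[0,1]$. Put
\[
S(b,\chi)=\frac12\int\frac{db(v)}{\chi(v)},\qquad b\preceq b'\iff S(b,\chi)\le S(b',\chi)\ \text{ for all }\chi\in\cX .
\]
A \emph{grid} is a list $0<v_1<\dots<v_k=1$. We write $b_1=b([0,v_1])$ and $b_j=b((v_{j-1},v_j])$ for $j\ge2$.

\section{Budgets and their passage through a layer}

A \emph{system} is a nonempty set $K$ with an energy $H:K\to\R$ and a feature vector $\by(x)$, possibly split into blocks. The dimension of $\by$, $|\by|^2$ and $|H|$ are all at most $Cn$. Each probe $j$ is assigned to a block, denoted $\by_j$. Define $n\psi_K(p)$ as the lifted value of
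\[
Y\longmapsto\sup_{x\in K}\Big[Y\cdot\by(x)-\sum_je_j|\by_j(x)|^2+\pi H(x)\Big].
\]

Both $\psi$ and $U$ have a control form. A \emph{schedule} gives each probe a time slot of length one, in any order. Run a standard Brownian motion $B$ with filtration $\cF_\tau$, and let $Z_j$ be its increment over slot $j$. The \emph{statistics} of a random pair $(\by,H)$ determined by $B$ are
\[
\ba(\by,H)=\Big(\Big(\E\,\by_j\cdot Z_j,\ -\int_{\text{slot }j}\E\big|\by_j-\E[\by_j|\cF_\tau]\big|^2d\tau\Big)_j,\ \E H\Big).
\]

A \emph{control} is a scalar schedule with finitely many additional \emph{input slots}, together with a square integrable function $z$ of the path $B$. The input slots have variances $s_i$ with sum one, and increments $Z_i'$. Put $w=\sum_i\sqrt{s_i}Z'_i$ and $v(\tau)=\mathrm{Var}(w|\cF_\tau)$, and write
\[
z=w+\bar\Delta+\int\Delta_\tau\,dB_\tau .
\]
The \emph{cost} of the control is the budget $c=\bar\Delta^2\delta_1+v_\#(\E\Delta_\tau^2\,d\tau)$, where $v_\#$ denotes the image under $v$.

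Call a function \emph{flat} if it is Lipschitz and constant near each of $\pm\infty$.

\begin{lemma}\label{lem:control}
(a) $n\psi_K(p)=\sup\, p\cdot\ba(\by(X),H(X))$, over all schedules and all $K$-valued functions $X$ of $B$.

(b) Let $\sigma$ be flat, and let $f$ be flat or equal to $-z_+^2$. Then
\[
U_{\sigma,f}(\chi,p)=\sup_{\rm controls}\big[p\cdot\ba(\sigma(z),f(z))-S(c,\chi)\big].
\]
For $\chi\in\cX$ this also holds for bounded measurable $f$.
\end{lemma}

The proof is in Appendix \ref{app:A}. We record three consequences.
\begin{itemize}
\item[(P1)] $\psi_K$ extends to a convex, homogeneous, Lipschitz function of $p\ge0$. It increases with $K$ and is unchanged when the features are translated. It changes by $O(\eps|p|)$ when the features move by $\eps\sqrt n$ and the energy by $\eps n$. The constants depend only on $C$ and the number of probes.
\item[(P2)] An extra probe cannot lower $\psi_K$, since its slot can be placed last and ignored.
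\item[(P3)] If $g^2=\sum g_i^2$, the probes $(rg_i/g,\,eg_i^2/g^2)$ merge into $(r,e)$. So in a linear lower bound on $\psi_K$ or $U$, a group of coefficients $(g_i,-v_i)$ may be replaced by the single pair $(g,-\max_iv_i)$.
\end{itemize}

A \emph{target} $\bt$ is a vector with the same coordinates as a price. Its distance from a system is
\begin{equation}\label{eq:gap}
\gap(K,\bt)=\max_{0\le p\le1}\,[p\cdot\bt-\psi_K(p)]=\min_{\ba}\sum_i(\bt_i-\ba_i)_+ .
\end{equation}
The second form follows from the minimax theorem. In it, $\ba$ ranges over the closed convex hull of the statistics divided by $n$.

\medskip\noindent{\bf Definition.} A sequence of systems $K_n$ \emph{carries} $\bt$ if, whenever each $K_n$ is partitioned into polynomially many parts, the smallest gap between a part and $\bt$ tends to zero. A subset of a unit sphere is regarded as a system with feature $\sqrt n\,x$ and no energy. A sequence of such sets \emph{carries the budget} $b$ if it carries
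\[
\bt(b)=\big(\sqrt{b_j},\,-v_j\big)_{j\le k}
\]
for every grid.

\medskip
Informally, one can select a point of the set gradually, and collect squared Gaussian width $nb_j$ while the remaining variance of the point is at most $v_j$. The partitions prevent this from being achieved by averaging over unrelated regions of the set.

For a single $n$, say that $K_n$ \emph{holds $b$ to order $i$} if every partition into at most $n^i$ parts has a part with gap at most $1/i$ from $\bt(b)$, on the grid $v_j=j/i$.

\begin{lemma}\label{lem:basic}
(a) The unit spheres of $\R^n$ carry Lebesgue measure $\Leb$. Every budget that they carry along a subsequence is $\preceq\Leb$.

(b) Suppose $K_n$ holds $b^n$ to order $i_n\to\infty$. Then the masses of $b^n$ are bounded, and every weak limit is carried along the corresponding subsequence.

(c) If $K_n$ carries $b$ and is partitioned into at most $n$ parts, then one part can be chosen for each $n$ so that the chosen parts carry $b$.
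\end{lemma}

This too is proved in Appendix \ref{app:A}. The next theorem describes one layer.

\begin{theorem}\label{thm:transfer}
Let $K_n$ be nonempty compact subsets of unit spheres of dimension $O(n)$. Let $A$ be an independent standard Gaussian matrix with $m$ rows, where $m/n\to\alpha\in(0,\infty)$. Let $\sigma$ be flat, and let $f$ be flat or equal to $-z_+^2$. Denote by $K_n^+$ the set $K_n$ with feature $\sigma(Ax)$ and energy $\sum_if((Ax)_i)$. Consider the condition
\begin{equation}\label{eq:star}
\alpha\,U_{\sigma,f}(\chi,p)+S(b,\chi)\ \ge\ p\cdot\bt\qquad\text{for all }\chi\in\cX\text{ and all prices }p .
\end{equation}
Almost surely, the following hold for all $\bt$ and along every subsequence.

(i) If $K_n$ carries a budget $b$ satisfying (\ref{eq:star}), then $K_n^+$ carries $\bt$.

(ii) If $K_n^+$ carries $\bt$, then along a further subsequence $K_n$ carries a budget $b$ satisfying (\ref{eq:star}).
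\end{theorem}

The hypothesis and the conclusion are of the same kind, so the theorem can be iterated. The proof adds the rows of $A$ in small batches. Before each batch the set is cut into $O(n)$ cells. On each cell the free energy is nearly differentiable in the price, and the effect of the batch can be computed (Appendix \ref{app:B}). Following one cell forwards proves (i), and following one backwards proves (ii) (Appendix \ref{app:C}).

\section{Utilization for deep networks}

Write $U$ for $U_{\sigma,f}$ with $\sigma(z)=z_+$ and $f(z)=-z_+^2$. Set $\cB_0=\{\Leb\}$. Let $\cB_\ell$ consist of the budgets $b^+$ for which there are $b\in\cB_{\ell-1}$ and $\varrho>0$ such that
\begin{equation}\label{eq:rec}
\alpha_\ell\,U(\chi,p)+S(b,\chi)\ \ge\ \sum_{j=1}^k\Big(\varrho\, r_j\sqrt{b_j^+}-\varrho^2e_jv_j\Big)-\pi\varrho^2
\end{equation}
for all $\chi\in\cX$, all grids and all prices. The family $\cB_\ell$ depends only on $\alpha_1,\dots,\alpha_\ell$. For $\ell\ge1$ it contains the zero measure.

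Put $V(\chi)=-U_{f_0}(\chi)>0$, where $f_0=-1_{\{z>0\}}$. Thus $-V(\chi)$ is the lifted value of $-\min(w_+^2/(2\chi(0)),1)$. Define
\begin{equation}\label{eq:E}
\cE_\ell=\inf_{b\in\cB_{\ell-1}}\sup_{\chi\in\cX}\big[\alpha_\ell V(\chi)-S(b,\chi)\big],\qquad
\alpha_\ell^{(j)}=\sup_{b\in\cB_{\ell-1}}\inf_{\chi\in\cX}\frac{j+S(b,\chi)}{V(\chi)},\quad j=1,2 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $L\ge1$ and suppose $\cE_1,\dots,\cE_{L-1}>0$. Then $N_L/n\to\cE_L$ almost surely.
\end{theorem}

\begin{corollary}\label{cor:cap}
Suppose $\alpha_\ell>\alpha_\ell^{(1)}$ for all $\ell<L$. The following hold with probability tending to one.

(a) If $\alpha_L>\alpha_L^{(1)}$, then $G_L$ is weakly injective.

(b) If $\alpha_L<\alpha_L^{(1)}$, then neither $G_L$ nor any deeper network extending it is weakly injective.

(c) $N_L>2n$ if $\alpha_L>\alpha_L^{(2)}$, and $N_L<2n$ if $\alpha_L<\alpha_L^{(2)}$. If $\alpha_1>\alpha_1^{(1)}$ and $\alpha_\ell>\alpha_\ell^{(2)}$ for $2\le\ell\le L$, then $G_L$ is injective.
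\end{corollary}

\begin{proof}
Let $\alpha_\ell>\alpha'>\alpha_\ell^{(j)}$. Every $b\in\cB_{\ell-1}$ admits a $\chi$ with $\alpha'V\ge j+S$. Hence $\cE_\ell\ge j\alpha_\ell/\alpha'>j$. If instead $\alpha_\ell<\alpha'<\alpha_\ell^{(j)}$, some $b$ has $\alpha'V\le j+S$ for all $\chi$. Hence $\cE_\ell\le j\alpha_\ell/\alpha'<j$. Now apply Theorem \ref{thm:main} and Lemma \ref{lem:geo}. For (b), use (\ref{eq:margin}) below with a small negative $\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $K^{(\ell)}=\{G_\ell(x)/|G_\ell(x)|:x\ne0\}$. We prove the following statement by induction for $\ell<L$.
\begin{quote}
$(H_\ell)$ Almost surely $K^{(\ell)}$ is well defined for large $n$, and two things hold along every subsequence. Each budget that it carries is $\preceq$ some member of $\cB_\ell$. Each member of $\cB_\ell$ is $\preceq$ some budget that it carries along a further subsequence.
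\end{quote}
Lemma \ref{lem:basic}(a) is $(H_0)$. Assume $(H_{\ell-1})$, and write $K=K^{(\ell-1)}$, $A=A_\ell$ and $\alpha=\alpha_\ell$. Almost surely $\|A\|\le C\sqrt n$ for large $n$.

\medskip\noindent\emph{Step 1: flat potentials.} With no probes, carrying a number $t$ means $\liminf\max H/n\ge t$. By Lemma \ref{lem:control}(b), the price $\pi$ in (\ref{eq:star}) is removed by replacing $\chi$ with $\pi\chi$. So Theorem \ref{thm:transfer} and $(H_{\ell-1})$ give, for flat $f$,
\begin{equation}\label{eq:flat}
\frac1n\max_{x\in K}\sum_if((Ax)_i)\longrightarrow\sup_{b\in\cB_{\ell-1}}\inf_{\chi\in\cX}\big[\alpha U_f(\chi)+S(b,\chi)\big].
\end{equation}

\noindent\emph{Step 2: the count.} Let $f_\kappa=-1_{\{z>\kappa\}}$. We claim that $0\le U_{f_{\kappa+\eps}}(\chi)-U_{f_\kappa}(\chi)\le C\eps^{1/3}$ for $\eps\le1$, uniformly in $\chi$ and $\kappa$. In Lemma \ref{lem:control}(b) only controls with $S(c,\chi)\le1$ matter.

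If $\chi(1)\ge\eps$, replace $z$ by $z-\eps$. Since $(\bar\Delta-\eps)^2\le(1+\sqrt\eps)\bar\Delta^2+2\eps^{3/2}$, this raises $S(c,\chi)$ by at most $2\sqrt\eps$. If $\chi(1)<\eps$, then $\E(z-w)^2\le2\eps$, so $\mathbb P(\kappa<z\le\kappa+\eps)\le C\eps^{1/3}$. The claim follows in both cases.

Placing $f_\kappa$ between flat functions in (\ref{eq:flat}) now gives
\begin{equation}\label{eq:margin}
\limsup_n\Big|\frac1n\min_{x\in K}\#\{i:(Ax)_i>\kappa\}-\cE_\ell\Big|\le C|\kappa|^{1/3}\qquad(|\kappa|\le1/2).
\end{equation}
For $\kappa=0$ this says $N_\ell/n\to\cE_\ell$, which finishes the proof if $\ell=L$. If $\ell<L$, then $\cE_\ell>0$, and a small positive $\kappa$ shows that $|(Ax)_+|/\sqrt n$ is bounded away from zero on $K$. So $K^{(\ell)}$ is well defined.

\medskip\noindent\emph{Step 3: truncation.} Let $\sigma_R=\min(z_+,R)$ and $U_R=U_{\sigma_R,-z_+^2}$. We need three facts.

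(T1) \emph{Replacing the feature $(Ax)_+$ by $\sigma_R(Ax)$ changes $\psi_{K'}(p)$ by $o_R(1)$, uniformly in large $n$, $K'\subset K$ and $0\le p\le1$.}

The difference of the two features has norm $O(\sqrt n)$ and $O(n/R^2)$ nonzero entries. So $K'$ splits into $J=e^{o_R(1)n}$ classes, on each of which the difference is constant up to $\sqrt n/R$. On one class the claim follows from (P1). If $\zeta$ is the smallest level, the triangle inequality for nested $L^{\zeta_j/\zeta}$ norms shows that $\psi$ of a union exceeds the largest $\psi$ of a class by at most $\log J/(\zeta n)$. Prices near the boundary of the orthant are covered by the Lipschitz bound.

(T2) \emph{$U_R(\chi,p)\to U(\chi,p)<\infty$ for $\chi\in\cX$ and $p>0$.}

The functions (\ref{eq:terminal}) converge pointwise. They lie between $-w^2/(2\chi(0))$ and $Y^2/(4(\pi+\sum e_j))$. For $a>e$, a probe $(r,e)$ maps $Y^2/(4a)$ to $Y^2/(4(a-e))$ plus a constant. So dominated convergence applies at every step.

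(T3) \emph{For $R\ge R(\eps)$ we have $U_R(\chi,p)\ge U(\chi,\hat p)-\eps\sum r_j$, where $\hat p$ is $p$ with $\pi$ raised by $\eps\sum r_j$.}

Compare $\sigma_R$ with $\sigma_{R'}$, $R'>R$, on the same control. Truncation does not raise conditional variances, and
\[
|\sigma_{R'}(z)-\sigma_R(z)|\,|Z_j|\le\eps z_+^2+\eps^{-1}Z_j^21_{\{|Z_j|>\eps R\}} .
\]
Apply Lemma \ref{lem:control}(b) and let $R'\to\infty$.

Below, $K^+$ is the set $K$ with feature $(Ax)_+$ and energy $-|(Ax)_+|^2$. We write the right side of (\ref{eq:rec}) as $p\cdot\bt(b^+,\varrho)$.

\medskip\noindent\emph{Step 4: carried budgets lie in $\cB_\ell$.} Suppose $K^{(\ell)}$ carries $b^+$. Choose a preimage $x\in K$ for each of its points, and sort the points into $n$ equal ranges of $|(Ax)_+|$. By Lemma \ref{lem:basic}(c), one class carries $b^+$. Along a subsequence, $|(Ax)_+|/\sqrt n\to\varrho>0$ on that class. By scaling and (P1), $K^+$ carries $\bt(b^+,\varrho)$ for every grid.

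Take the uniform grid with $i$ points. By (T1), for some integer $R_i\ge i$ the truncated system carries this target with each coordinate lowered by $i^{-2}$. Theorem \ref{thm:transfer}(ii) gives a budget $b^i$ that $K$ carries along a subsequence and that satisfies the corresponding inequality (\ref{eq:star}). Choose $n_i\uparrow\infty$ such that $K$ holds $b^i$ to order $i$ when $n=n_i$. By Lemma \ref{lem:basic}(b), $K$ carries a weak limit $b$ along a subsequence.

Now fix any grid and price. Round the grid up to multiples of $1/i$, merge by (P3), and let $i\to\infty$ using (T2). This gives (\ref{eq:rec}). By $(H_{\ell-1})$ we may replace $b$ with a member of $\cB_{\ell-1}$. Hence $b^+\in\cB_\ell$.

\medskip\noindent\emph{Step 5: members of $\cB_\ell$ are attained.} Let $b^+,b,\varrho$ satisfy (\ref{eq:rec}). By $(H_{\ell-1})$ we may pass to a subsequence and assume that $K$ carries $b$. By (T3), Theorem \ref{thm:transfer}(i) and (T1), $K^+$ carries $\bt(b^+,\varrho)$ for every grid.

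Sort $K^+$ into $n$ classes by norm. The proof of Lemma \ref{lem:basic}(c) yields one class that carries all these targets. Along a subsequence, $|(Ax)_+|/\sqrt n\to\varrho'>0$ on it. The energy coordinate of the target forces $\varrho'\le\varrho$.

Put $a=(\varrho/\varrho')^2\ge1$. After normalization, $K^{(\ell)}$ carries $\big((ab_j^+)^{1/2},-av_j\big)_j$ for every grid. A unit vector has variance at most one, so by (\ref{eq:gap}) we may replace $av_j$ with $\min(1,av_j)$. Thus $K^{(\ell)}$ carries the image of $ab^+$ under $v\mapsto\min(1,av)$. This budget is $\succeq b^+$, because $\chi(\min(1,av))\le a\chi(v)$ by concavity. This proves $(H_\ell)$. \qed

\subsection{The first layer and a linear layer}

For $\ell=1$ the only budget is $\Leb$. A constant profile $\chi\equiv\nu$ turns the ratio in (\ref{eq:E}), with $j=1$, into $(2\nu+1)/\E\min(w_+^2,2\nu)$. Its minimum $7.6477$ is the first-level value of \cite{St1}. General profiles give the ratios in \cite[Section 4]{Xie}.

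A linear layer with $\alpha>1$ illustrates the recursion. It maps the sphere, after normalization, onto another sphere of the same dimension. Interleave input and probe slots along a fine grid, let $w'$ be the unit Gaussian built from the probe increments, and take
\[
z=(1-1/\alpha)\,w+\sqrt{(1-1/\alpha)/\alpha}\;w' .
\]
In the limit of fine grids this control costs $\Leb/\alpha$ and returns $\varrho^2=\alpha-1$ and $b^+=\Leb$, as it should.

\section{Conclusion}

The weak injectivity capacity of a Gaussian ReLU network exists at every fixed depth and is given by (\ref{eq:rec}) and (\ref{eq:E}). The earlier layers affect a given layer only through a family of measures on $[0,1]$. By (\ref{eq:flat}), the same families determine the maximum of any flat separable objective of the normalized preactivations.

Two questions remain. One is the numerical evaluation of $\alpha_\ell^{(1)}$ for $\ell\ge2$. The other is the position of the global injectivity transition between $\alpha_\ell^{(1)}$ and $\alpha_\ell^{(2)}$, which involves pairs of inputs.

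\appendix

\section{Proofs of Lemmas \ref{lem:control} and \ref{lem:basic}}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:control}]
By Minkowski's integral inequality, two consecutive steps give the larger value when the larger level is inside. So the lifted value is the maximum over all orders of the steps. The Bou\'e--Dupuis formula \cite{BD,Us} states that
\begin{equation}\label{eq:BD}
T_{\zeta,s}F(Y)=\sup_{u\ \rm adapted}\E\Big[F\Big(Y+\sqrt sB_1+\zeta s\int_0^1u\Big)-\frac{\zeta s}2\int_0^1|u|^2\Big]
\end{equation}
for continuous $F$ with $-C(1+|Y|^2)\le F\le C(1+|Y|)$. Apply it to each step in turn, and write the innermost supremum as the choice of a random $X$ or $z$.

For a probe, $\zeta s=2e$. The terms involving $e$ are $\E[2e\,\by\cdot\int u-e\int|u|^2-e|\by|^2]$. They are maximal at $u_\tau=\E[\by|\cF_\tau]$, where they give the variance statistic. This proves (a).

For (b), cut the input slots at the corners of $\chi$. Let $\mu$ be the measure on time with $\mu([\tau,\text{end}])=\chi(v(\tau))$. It has density $\zeta s$ on an input slot and an atom $\chi(0)$ at the end. The input drifts and the supremum in (\ref{eq:terminal}) produce $z-w=\int u\,d\mu$, at the expense $\frac12\E\int u^2d\mu$. Write $u_t=\E u_t+\int_0^tu_{t,\tau}dB_\tau$. Then
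\[
\bar\Delta=\int\E u_t\,d\mu(t),\qquad\Delta_\tau=\int_{t\ge\tau}u_{t,\tau}\,d\mu(t).
\]
By Cauchy--Schwarz the expense is at least $S(c,\chi)$. When $S(c,\chi)$ is finite, equality holds for $\E u_t=\bar\Delta/\chi(1)$ and $u_{t,\tau}=\Delta_\tau/\chi(v(\tau))$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(a) In a partition into polynomially many parts, the closure of some part has inverse polynomial measure. Order the slots as $k,\dots,1$, put $v_0=0$, and let $Z=\sum_j\sqrt{v_j-v_{j-1}}\,Z_j$. By concentration on the sphere, there is an $X$ in that part with $\E|\sqrt nX-Z|^2=o(n)$. The statistics of $Z$ are at least $n\bt(\Leb)$ in each coordinate. So $\Leb$ is carried.

Conversely, fix $\chi\in\cX$ and a grid. Let $\zeta_j$ be a slope of $\chi$ at $v_j$, and take $r_j=\sqrt{b_j}/\chi(v_j)$ and $e_j=\zeta_jr_j^2/2$. For any $X$ on the sphere write $\sqrt nX=\sqrt n\,\E X+\int\Sigma_\tau dB_\tau$. Put $g(\tau)=\E\,\mathrm{tr}\,\Sigma_\tau/n$ and $v(\tau)=\E|X-\E[X|\cF_\tau]|^2$. Then $g^2\le-v'$. On slot $j$, concavity gives
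\[
r_jg\le\frac{-v'}{2\chi(v)}+\frac{r_j^2}2\chi(v)\le\frac{-v'}{2\chi(v)}+\frac{r_j^2}2\chi(v_j)+e_j(v-v_j).
\]
Hence $p\cdot\bt(b)-\psi(p)\ge\sum_jb_j/(2\chi(v_j))-S(\Leb,\chi)$. If $b$ is carried, the right side is at most zero. Now refine the grid.

(b) Merge all probes and take $r=1$, $e=0$. This shows that the square root of the mass of $b^n$ is at most $\sqrt{d/n}+1/i_n$, where $d$ is the ambient dimension. Let $b^n\to b$. If the points $v_1,\dots,v_{k-1}$ are not atoms of $b$, round them to multiples of $1/i_n$ and merge. By (P3) the gap does not increase, and the merged targets tend to $\bt(b)$. Any other grid is a limit of such grids from the right.

(c) Let $i_n\to\infty$ so slowly that every partition into $n^{i_n+1}$ parts has a part with gap at most $1/i_n$, on the grid $j/i_n$. Then one of the given parts holds $b$ to order $i_n$, since otherwise their bad partitions could be combined. Apply (b).
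\end{proof}

\section{Cutting a set into cells}\label{app:B}

Here $K$ is a finite subset of a unit sphere, independent of $A$, with $\log|K|\le C_0n$. After $m'$ rows it is a system with two blocks, $\bh=(\bx,\by)$. The input block is $\bx=\sqrt n\,x$. The output block is $\by=(\sigma((Ax)_i))_{i\le m'}$, padded with zeros to length $m$. The energy is $H=\sum_{i\le m'}f((Ax)_i)$, which is $O(n)$ when $\|A\|\le C\sqrt n$.

We fix the numbers of probes and write $p=(p^\inn,p^\out)$, where $p^\out$ includes $\pi$. Prices range over a box $\mathsf P$ with sides $[\iota,\Lambda]$, or the larger box $\mathsf P'$ with sides $[\iota/2,\Lambda+1]$. Constants $C$ may depend on all these data. Constants $C_\beta$ may also depend on the parameter $\beta$ introduced next.

\subsection{Smoothing}

Let $\beta\ge2$ exceed twice every level that occurs in $\mathsf P'$. Let $\varphi$ be a random variable with mean one and a smooth density supported in $|\varphi-1|\le\beta^{-3}$. Let $\phi_j$ be the density of $2e_j\varphi/r_j^2$. On each block define the amplitude
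\[
\rho_p(u)^2=\beta^{-3}+\sum_{j\text{ in the block}}r_j^2\phi_j(u),\qquad0\le u\le\beta .
\]
It is positive and smooth in $(u,p)$.

A \emph{model} consists of a finite set, features, such an amplitude $\rho$, and arbitrary weights $\lambda(x)$. Let $Z$ be a Brownian motion with filtration $\cF_u$, and let $Y_u=\int_0^u\rho\,dZ$. The \emph{payoff} is $W=\lambda(x)+Y_\beta\cdot\bh(x)$. Let $\Phi$ solve the Parisi equation
\[
\partial_u\Phi+\tfrac12\big(\mathrm{tr}(\rho^2\nabla^2\Phi)+u|\rho\nabla\Phi|^2\big)=0,\qquad
\Phi(\beta,Y)=\beta^{-1}\log\sum_xe^{\beta(\lambda(x)+Y\cdot\bh(x))}.
\]
At fixed $n$, $\Phi$ and its spatial derivatives are uniform limits of the compositions of steps obtained by rounding the levels $u$ to finer and finer meshes. The function $\Phi$ is convex in $Y$, and its spatial derivatives are bounded (see \cite{AC} for the standard argument). Write $\Phi_u=\Phi(u,Y_u)$. For the weights $\lambda_p=\pi H-\sum_je_j|\bh_j|^2$ and amplitude $\rho_p$, denote the payoff by $W_p$ and put $\Psi_K(p)=\Phi_0/n$.

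The \emph{Gibbs law} $P$ of $(x,Z)$ has density
\begin{equation}\label{eq:density}
\exp\Big(\beta W-\int_0^\beta\Phi_u\,du\Big)
\end{equation}
with respect to counting measure times Wiener measure. By It\^o's formula and Girsanov's theorem it is a probability measure. Under it, $M_u=\nabla\Phi(u,Y_u)=\E[\bh|\cF_u]$ and $dZ=u\rho M\,du+dB$ for a Brownian motion $B$. The first variation of $\Phi_0$ is the $P$-mean of the variation of $W$. Gaussian integration by parts in (\ref{eq:density}) gives, for $s\ge u$,
\begin{equation}\label{eq:ibp}
\frac d{ds}\E[Z_s|\cF_u,x]=\rho(s)\Big(\beta\bh(x)-\int_s^\beta\E[M_t|\cF_u,x]\,dt\Big).
\end{equation}
Let $O_u=x\cdot x'$ be the overlap of two samples drawn independently given $\cF_u$.

We use the following facts about Ruelle cascades $(v_\gamma)$; see \cite[Theorems 2.9 and 4.4]{Pa} and \cite[Chapter 14]{Ta}. With rounded levels, the lifted value of a function $F$ equals $\beta^{-1}\E\log\sum_\gamma v_\gamma e^{\beta F(Y_\gamma)}$, where $Y_\gamma$ is the Gaussian field on the cascade. Under the averaged Gibbs bracket $\E\langle\cdot\rangle$, the level $\gamma\wedge\gamma'$ at which two replicas separate is uniform on the mesh. Given that level, the replicas follow the Gibbs law together up to it and independently afterwards. We always let the mesh tend to zero at fixed $n$.

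In particular, Gaussian interpolation shows the following. Changing the cumulative variance of a block from $h$ to $h_0$ changes $\Phi_0/n$ by at most
\begin{equation}\label{eq:levels}
C\int_0^\beta|h-h_0|\,du+C\beta|h(\beta)-h_0(\beta)| .
\end{equation}
Removing the smoothing makes this $O(1/\beta)$. Replacing the soft maximum by a maximum costs $C_0/\beta$. Therefore
\begin{equation}\label{eq:close}
|\Psi_K-\psi_K|\le C/\beta\quad\text{on }\mathsf P'.
\end{equation}

The function $\Psi_K$ is \emph{convex} in $p$. Indeed, approximate $\varphi$ by $J$ equally likely values $\varphi_i$. Each probe becomes the $J$ probes $(r/\sqrt J,e\varphi_i/J)$, which are linear in $(r,e)$. For a fixed order and fixed drifts, the iterated expression (\ref{eq:BD}) is convex in the price, and suprema preserve convexity.

\begin{lemma}\label{lem:gibbs}
Let $P$ be the Gibbs law of a model.

(a) Let $P'$ belong to a second model, on a subset, with the same Brownian coordinates. Then
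\[
\KL(P'\|P)\le\beta\big(\Phi_0-\Phi_0'+\E'[W'-W]\big).
\]

(b) Restricting the model to a subset of inverse polynomial $P$-probability lowers $\Phi_0$ by $o(n)$.

(c) Let $\Theta=\int\vartheta_x(u)\cdot dZ_u$, with $\|\vartheta_x\|_{L^2}\le a$ for all $x$. For every law $P'$ and every $s>0$,
\[
\E'\big|\Theta-\E_P[\Theta|x]\big|\le\frac{\KL(P'\|P)+\log2}s+\frac{sa^2}2 .
\]

(d) Let $\Xi_u=n^{-1}\bx\cdot\int_0^u\rho^{-1}dZ^\inn$. For every bounded measurable function $\bar\Xi$ and $0<\tau<1$ there is a function $\bar q$, depending only on $\bar\Xi$ and $\tau$, such that
\[
\int_0^\beta\E|O_u-\bar q(u)|\,du\le C_\beta\Big(\tau+\tau^{-2}\sup_u\E|\Xi_u-\bar\Xi(u)|\Big)+o(1).
\]
The error terms in (b) and (d) are uniform over models.
\end{lemma}

\begin{proof}
(a) Put $\Delta=\Phi-\Phi'$ and $y=\rho M-\rho'M'$. By It\^o's formula, $d\Delta=y\cdot dB+\frac u2|y|^2du$ under $P$, while under $P'$ the drift is $-\frac u2|y|^2$. Hence the relative entropy of the laws of $Z$ is
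\[
\tfrac12\E'\int u^2|y|^2du\le\beta(\Delta_0-\E'\Delta_\beta).
\]
The conditional laws of $x$ contribute $\beta\E'[W'-W+\Delta_\beta]$.

(b) For a restriction to $K'$ we have $\Delta\ge0$ and $P(K')=\E e^{-\beta\Delta_\beta}$. Under $P$, $\Delta_\beta$ is at least $\Delta_0$ plus a martingale with quadratic variation at most $C_\beta n$. So $P(K')\le e^{-\beta\Delta_0/2}+e^{-\Delta_0^2/(C_\beta n)}$.

(c) Given $x$, the density (\ref{eq:density}) is log-concave in $Z$, and it remains so after tilting by $e^{s\Theta}$. The Brascamp--Lieb inequality \cite{BL} says that, under a log-concave density with respect to a standard Gaussian measure, the variance of a linear functional is at most its squared norm. It extends to Wiener measure by discretization. So $\Theta-\E_P[\Theta|x]$ has Laplace transform at most $e^{s^2a^2/2}$. The entropy inequality gives the claim.

(d) The process $Q_u=|M_u^\inn|^2/n$ is a submartingale in $[0,1]$. Let $q(u)=\E Q_u$. For $u\le\beta-2\tau$ set
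\[
\tilde Q_u=\tau^{-2}\,\E[\Xi_{u+2\tau}-2\Xi_{u+\tau}+\Xi_u|\cF_u].
\]
Let $\bar q(u)$ be the same second difference of $\bar\Xi$, and let $\bar q=0$ for larger $u$. By (\ref{eq:ibp}), $\tilde Q_u$ is a weighted average of $\E[Q_t|\cF_u]$ over $t\in[u,u+2\tau]$. Hence $Q_u\le\tilde Q_u$ and $\E\tilde Q_u\le q(u+2\tau)$, so that
\[
\E|Q_u-\bar q(u)|\le q(u+2\tau)-q(u)+4\tau^{-2}\sup_t\E|\Xi_t-\bar\Xi(t)| .
\]
This integrates to the required bound.

It remains to compare $O_u$ with its conditional mean $Q_u$. Let $\Sigma_u=\mathrm{Cov}(\bx|\cF_u)$. Then $\mathrm{Var}(O_u|\cF_u)\le3\|\Sigma_u\|_F/n$. Differentiating the conditional form of (\ref{eq:density}) in $Y_u$ gives
\[
\nabla^2_\inn\Phi=\beta\Sigma_u-\int_u^\beta\mathrm{Cov}(M_t^\inn|\cF_u)\,dt\ \ge\ u\Sigma_u
\]
as quadratic forms. Since $dM=\nabla^2\Phi\,\rho\,dB$, $|M^\inn|^2\le n$ and $\rho^2\ge\beta^{-3}$, we get $\int u^2\E\|\Sigma_u\|_F^2du\le\beta^3n$. Therefore $\int\E|O_u-Q_u|\,du=o(1)$.
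\end{proof}

\subsection{The cells}

Divide the rows into $J$ batches and put $\delta=\alpha/J$. Let $\Psi^i$ be the smoothed value at \emph{stage} $i$, that is, after $\lfloor im/J\rfloor$ rows.

\begin{proposition}\label{prop:cells}
Fix $\beta$ and $0<\eps<1$, and let $J$ be large enough. Almost surely, for large $n$, each stage $i\le J$ has a partition of $K$ into $O(n)$ cells such that the following hold for every cell $K'$ and every $p\in\mathsf P$.

(a) For some vector $\xi$ and all $p'\in\mathsf P'$,
\[
\Psi^i_{K'}(p')\le\Psi^i_{K'}(p)+\xi\cdot(p'-p)+C_\beta|p'-p|^2+\eps\delta .
\]

(b) If $i<J$, there is a number $\omega$ such that $|\Psi^{i+1}_{K'}(p')-\Psi^i_{K'}(p')-\delta\omega|\le\eps\delta$ whenever $|p'-p|\le\delta^{1/3}$.

(c) There is then a profile $\chi\le\beta$ with $|\omega-U_{\sigma,f}(\chi,p^\out)|\le C/\beta$. For an input probe $(r,e)$ put $g^*=\partial_r\Psi^i_{K'}(p)$ and $v^*=-\partial_e\Psi^i_{K'}(p)$. Then $v^*\in[0,1]$ and, for all $v\in[0,1]$,
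\begin{equation}\label{eq:chi}
\chi(v^*)\ge\frac{g^*}r-\frac C\beta,\qquad\chi(v)\le\frac{g^*}r+\frac{2e}{r^2}(v-v^*)+\frac C\beta .
\end{equation}
The constants $C$ and $C_\beta$ do not depend on $\eps$ or $J$. In particular $|\omega|\le C$.
\end{proposition}

\begin{proof}
\emph{Construction.} Let $K^\circ\subset K$ be the set of points not yet assigned to a cell. Fix a finite $\delta^2$-net of $\mathsf P$. For each $\bar p$ in the net, consider models on $K^\circ$ with the stage-$i$ features and amplitude $\rho_{\bar p}$. Minimize over the weights the convex function
\[
\Phi_0(\lambda)-\frac1{|K^\circ|}\sum_x\lambda(x).
\]
It is invariant under adding constants, so we may impose $\max\lambda=0$. Since $\Phi_0(\lambda)\ge\max\lambda$ and $\Phi_0(0)\le C_\beta n$, a minimizer $\lambda^{\bar p}$ exists, and the average of $|\lambda^{\bar p}|$ is at most $C_\beta n$. By stationarity, $x$ is \emph{uniform} on $K^\circ$ under the corresponding Gibbs law $P^{\bar p}$.

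For each $x$, record $H(x)/n$ and $|\by(x)|^2/n$. For every $\bar p$, record also $\lambda^{\bar p}(x)/n$ and the two functions
\[
u\mapsto n^{-1}\E^{\bar p}[\bx\cdot Z_u^\inn|x],\qquad u\mapsto n^{-1}\E^{\bar p}[\by\cdot Z_u^\out|x].
\]
These functions vanish at zero and are $C_\beta$-Lipschitz by (\ref{eq:ibp}). By Markov's inequality, on half of $K^\circ$ all records are bounded independently of $n$. So there is a subset $K'$, containing a fixed fraction of $K^\circ$, on which every record varies by at most $\delta^2$. Declare it a cell, remove it, and repeat. As $\log|K|\le C_0n$, this stops after $O(n)$ rounds. The cells depend only on the first $i$ batches.

Fix a cell $K'$ and $p\in\mathsf P$, and let $\bar p$ be the nearest net point. On $K'$ the weights $\lambda^{\bar p}$ and $\lambda_{\bar p}$ differ by a constant, up to $C\delta^2n$. By Lemma \ref{lem:gibbs}(a) and (b), every model on $K'$ satisfies
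\begin{equation}\label{eq:master}
\beta^{-1}\KL(P'\|P^{\bar p})\le n\Psi^i_{K'}(\bar p)-\Phi_0'+\E'[W'-W_{\bar p}]+C_\beta\delta^2n .
\end{equation}

\emph{Proof of (a).} Take $W'=W_{p'}$. Then
\[
W'-W_{\bar p}=\lambda_{p'}-\lambda_{\bar p}+\Theta,\qquad\Theta=\int(\rho_{p'}-\rho_{\bar p})\bh\cdot dZ .
\]
Apply Lemma \ref{lem:gibbs}(c) with $s=\beta$ and $a^2=C_\beta n|p'-\bar p|^2$. The relative entropies cancel in (\ref{eq:master}), leaving
\[
\Psi^i_{K'}(p')\le\Psi^i_{K'}(\bar p)+\frac1n\max_{x\in K'}\big(\lambda_{p'}-\lambda_{\bar p}+\E^{\bar p}[\Theta|x]\big)+C_\beta\big(|p'-\bar p|^2+\delta^2\big).
\]
After an integration by parts in $u$, the records show that the expression in the maximum is constant on $K'$ up to $C_\beta\delta^2n$. For fixed $x$ it vanishes at $p'=\bar p$, and its first two derivatives in $p'$ are at most $C_\beta n$. This gives (a) at $\bar p$ with error $C_\beta\delta^2$. The same bound holds at $p$ because $\Psi$ is $C_\beta$-Lipschitz. For small $\delta$ the error is below $\eps\delta$.

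\emph{Proof of (b).} Condition on the first $i$ batches. Let $P'$ be the Gibbs law on $K'$ at price $p'$, after any number of rows of the next batch. The weights exceed $\lambda_{\bar p}$ by at most $C\delta^{1/3}n$, since $f$ is bounded above. The integrand of the stochastic integral changes by at most $C_\beta\delta^{1/3}\sqrt n$. So (\ref{eq:ibp}) gives $\E'[W'-W_{\bar p}]\le C_\beta\delta^{1/3}n$.

Next, use Lemma \ref{lem:gibbs}(a) with the stage-$i$ model on $K'$ as the second model. It bounds $\Phi_0'-n\Psi^i_{K'}(\bar p)$ below by the mean of $W'-W_{\bar p}$ under a law that does not involve the new rows. Averaged over those rows, this mean is at least $-C_\beta\delta^{1/3}n$. By (\ref{eq:master}), the average of $\KL(P'\|P^{\bar p})$ is therefore at most $C_\beta\delta^{1/3}n$.

Let $\bar\Xi(u)=\E^{\bar p}[\Xi_u|x]$ for one fixed $x\in K'$, computed with amplitude $\rho_{\bar p}$. By Lemma \ref{lem:gibbs}(c) and the records, the average of $\sup_u\E'|\Xi_u-\bar\Xi(u)|$ is at most $C_\beta\delta^{1/6}$. Apply Lemma \ref{lem:gibbs}(d) with $\tau=\delta^{1/18}$, both to $P'$ and to the stage-$i$ model at $p$. If $q(u)$ denotes the mean of $O_u$ in the latter model, we obtain, on average over the new rows,
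\begin{equation}\label{eq:sync}
\int_0^\beta\E'|O_u-q(u)|\,du\le C_\beta\delta^{1/18}.
\end{equation}

Now add one more row. In the cascade representation, the expected gain in $\Phi_0$ is
\[
\beta^{-1}\E\log\big\langle e^{\beta F(z,Y_\gamma)}\big\rangle .
\]
Here $F$ is (\ref{eq:F}) at the output part of $p'$, $z$ is the new preactivation, and $Y_\gamma$ is a fresh coordinate of the output field. Both Gaussian processes are independent of the bracket.

Replace $z$ by $z_\gamma+\sqrt{1-q(\beta)}\,Z'$, where $z_\gamma$ has covariance $q(\gamma\wedge\gamma')$ and the standard normal $Z'$ is averaged inside the bracket. The variance stays equal to one along the Gaussian interpolation. So its derivative is bounded by
\[
\frac\beta2\,\E\frac{\big\langle|x\cdot x'-q(\gamma\wedge\gamma')|\,|\partial_zF|\,|\partial_zF'|\,e^{\beta F+\beta F'}\big\rangle}{\langle e^{\beta F}\rangle^2},
\]
where primes refer to the second replica. For flat $f$ we have $|F|+|\partial_zF|\le C(1+|Y_\gamma|)$. Use $\langle e^{\beta F}\rangle^{-2}\le\langle e^{-2\beta F}\rangle$ and integrate out $Y$. By (\ref{eq:sync}), the derivative is at most $C_\beta\delta^{1/18}$.

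After the replacement the new factor does not involve $x$. Lifted values of functions of separate variables add, so the gain now depends only on $q$ and $p'$. Let $\omega$ be its value at $p$. Its value at $p'$ differs by at most $C_\beta\delta^{1/3}$.

If $f=-z_+^2$, first replace $f$ in the new row by $-\sigma_R^2$, at both ends of the interpolation. Let $F_R$ be the resulting function and $F_0=F-\pi f$. By Jensen's inequality, the gain changes by at most
\[
\pi\,\E\frac{\langle z^21_{\{z>R\}}e^{\beta F_R}\rangle}{\langle e^{\beta F_R}\rangle}\le\pi\,\E\frac{\langle z^21_{\{z>R\}}e^{\beta F_0}\rangle}{\langle e^{\beta F_0}\rangle}\le C_\beta\,\E\big[Z'^2\,1_{\{Z'>R\}}\big].
\]
The first inequality holds because $-\sigma_R^2$ takes its minimum on $\{z>R\}$. We choose $R$ before $J$.

Summing over the batch proves (b) in expectation, with error $\eps\delta/2$ for large $J$. As a function of the new rows, $\Psi^{i+1}$ is $C_\beta n^{-1/2}$-Lipschitz on the convex set $\|A\|\le C\sqrt n$, and it grows at most quadratically outside. By Gaussian concentration it deviates from its mean by $\eps\delta/4$ with exponentially small probability. A union bound over the cells and a $\delta^2$-net of $\mathsf P'$, followed by Borel--Cantelli, gives (b).

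\emph{Proof of (c).} Put $D(u)=\int_u^\beta(1-q)$ for $u\le\beta$, and $D=0$ beyond. This function is convex and $1$-Lipschitz. Let $\tilde q<1$ be a nondecreasing step function close to $q$, and set
\[
\chi(v)=\min_{0\le u\le\beta}\Big[\int_u^\beta(1-\tilde q)+uv\Big].
\]
This is a profile with $\chi(0)=0$. Its piece of slope $u$ has length equal to the jump of $\tilde q$ at $u$. Here $\tilde q(0)$ counts as a jump at level $0$, and $1-\tilde q(\beta)$ as a jump at level $\beta$. So $U_{\sigma,f}(\chi,p^\out)$ is obtained from $\omega$ by replacing $q$ with $\tilde q$ and removing the smoothing of the output probes. The interpolation above makes the first change arbitrarily small. The second is at most $C/\beta$, as in (\ref{eq:levels}).

By (\ref{eq:ibp}), $\E[\bx\cdot dZ_u^\inn]=n\rho(u)(u+D(u))\,du$. Also $\frac12r^2\int u\phi_j(u)\,du=e$, which cancels the term $-e|\bx|^2/n$ of the weights. Hence the gradient of $\Psi$ in $(r,e)$ equals that of
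\[
\tfrac12r^2\bar D(2e/r^2),\qquad\bar D(u)=\E D(u\varphi),
\]
with the function $D$ held fixed. At $\zeta=2e/r^2$ this reads $v^*=-\bar D'(\zeta)\in[0,1]$ and
\[
g^*/r=\bar D(\zeta)+\zeta v^*=\min_{u\ge0}\,[\bar D(u)+uv^*].
\]
Since $|\bar D-D|\le2\beta^{-2}$, both inequalities in (\ref{eq:chi}) follow.
\end{proof}

\section{Proof of Theorem \ref{thm:transfer}}\label{app:C}

We apply Appendix \ref{app:B} to a net $K\subset K_n$ of small fixed mesh. A partition of $K$ extends to $K_n$ through the nearest point map. By (P1), corresponding parts have nearly the same $\psi$. All auxiliary parameters can be taken rational, so only countably many null sets occur. Proposition \ref{prop:cells} does not involve $b$ or $\bt$, so these null sets do not depend on them.

Fix $0<\eta\le1$ and let $\Lambda=4/\sqrt\eta$. For a target $\bs$ on both blocks define
\[
\cL^i(K',\bs)=\min_{p\in\mathsf P}\big[\Psi^i_{K'}(p)-p\cdot\bs+\Pi(p)\big],\qquad\Pi(p)=\tfrac12|p^\out|^2+\tfrac\eta2|p^\inn|^2 .
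\]
This increases with $K'$.

Our targets will be bounded, $\iota$ will be small and $\beta$ large. The objective is then at most $1$ at the corner $(\iota,\dots,\iota)$. If $\cL^i\ge-1$, strong convexity shows that the minimizer has $|p^\out|\le3$ and $|p^\inn|\le3/\sqrt\eta$. It therefore avoids the upper faces of $\mathsf P$. If the input coordinates of $\bs$ are $(g_j,-v_j)$, the optimality conditions are
\begin{equation}\label{eq:kkt}
g_j^*\ge g_j-\eta r_j,\qquad v_j^*\le v_j+\eta e_j ,
\end{equation}
with equality when $r_j>\iota$ and when $e_j>\iota$, respectively.

\begin{lemma}\label{lem:split}
Let $K'$ be a cell of stage $i$, and let $i'\in\{i,i+1\}$, $i'\le J$. For large $n$ and any $\bs$, every partition of $K'$ into polynomially many parts has a part $K''$ with
\[
\cL^{i'}(K'',\bs)\ge\cL^{i'}(K',\bs)-C_\beta\eps\delta .
\]
\end{lemma}

\begin{proof}
Let $p$ be the minimizer for $K'$. By Lemma \ref{lem:gibbs}(b), some part has $\Psi^{i'}_{K''}(p)\ge\Psi^{i'}_{K'}(p)-\eps\delta$. By Proposition \ref{prop:cells}(a) and (b), for $|p'-p|\le\delta^{1/3}$ both convex functions lie below
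\[
\Psi^{i'}_{K'}(p)+\xi\cdot(p'-p)+C_\beta|p'-p|^2+3\eps\delta .
\]
Taking $|p'-p|=\sqrt{\eps\delta}$ shows that both gradients at $p$ are within $C_\beta\sqrt{\eps\delta}$ of $\xi$. By convexity and the optimality of $p$, the objective for $K''$ at any $p'\in\mathsf P$ is at least
\[
\cL^{i'}(K',\bs)-\eps\delta-C_\beta\sqrt{\eps\delta}\,|p'-p|+\tfrac\eta2|p'-p|^2 .
\]
Minimizing over $p'$ gives the claim.
\end{proof}

\subsection{Forward direction: proof of (i)}

In this subsection, $C_1$ denotes constants that depend only on $\sigma,f,\alpha,\bt$ and the dimension bound.

\medskip\noindent\emph{Creating slack.} Fix a small $\theta>0$. For a profile $\chi$ let
\[
\tilde\chi(v)=\frac{\chi(\theta+(1-\theta)v)}{1-\theta},
\]
which lies in $\cX$. Given a control, multiply its input variances by $1-\theta$, append an input slot of variance $\theta$, and replace $z$ by $z'=\sqrt{1-\theta}\,z+\sqrt\theta Z'$. The new cost $c'$ satisfies $S(c',\chi)=S(c,\tilde\chi)$. Flat functions of $z$ move by $O(\sqrt\theta)$ in $L^2$, and $\E(z')_+^2\le\E z_+^2+\theta$. So Lemma \ref{lem:control}(b) and (\ref{eq:star}) give, for $|p^\out|\le3$,
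\begin{equation}\label{eq:slack}
\alpha\,U_{\sigma,f}(\chi,p^\out)\ge p^\out\cdot\bt-S(b,\tilde\chi)-C_1\sqrt\theta .
\end{equation}

\noindent\emph{The moving target.} Take the grid $v_j=j/k$ with $k\ge8/\theta^2$, and use an input probe for each $j$ with $b_j>0$. For $0\le s\le\alpha$ put
\[
g_j(s)^2=b_j\big(1-(1-\theta/2)s/\alpha\big),\qquad\bs(s)=\big((g_j(s),-v_j)_j,\ (s/\alpha)\bt\big).
\]
Note that $g_j(s)^2\ge\theta b_j/2$. Choose, in this order, $\eta$ small, the net and $\iota$ small, $\beta$ large, $\eps$ small, and $J$ large.

At stage $0$ the output features and the energy vanish. Since $K_n$ carries $b$, (\ref{eq:close}) shows that for large $n$ some cell has $\cL^0\ge-\theta$ at $\bs(0)$.

\medskip\noindent\emph{One batch.} Let $K'$ be a cell of stage $i$ with $\cL^i(K',\bs(i\delta))\ge-1$. Let $p$ be its minimizer, and take $\omega$ and $\chi$ from Proposition \ref{prop:cells}. By (\ref{eq:kkt}) and (\ref{eq:chi}),
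\[
v_j^*\le v_j+\frac1k,\qquad\chi(v_j^*)\ge\frac{g_j}{(1+\theta/4)\,r_j}.
\]
For $v$ in the $j$th grid interval, the number $v'=\theta+(1-\theta)v$ is at least $\max(v,\theta)$. So $v_j^*\le v'+2/k\le(1+\theta/4)v'$, and concavity gives $\chi(v_j^*)\le(1+\theta/4)\chi(v')$. Since $(1-\theta)(1+\theta/4)^2\le1-\theta/2$, we obtain
\[
S(b,\tilde\chi)\le(1-\theta/2)\sum_j\frac{b_jr_j}{2g_j}=-\alpha\sum_jr_j\dot g_j .
\]
With (\ref{eq:slack}) this yields $\omega\ge p\cdot\dot\bs(i\delta)-C_1\sqrt\theta$.

The objectives at stages $i$ and $i+1$ differ by $O(\delta)$ on $\mathsf P$. So the new minimizer is within $O(\sqrt\delta)\le\delta^{1/3}$ of $p$. Proposition \ref{prop:cells}(b) then gives
\[
\cL^{i+1}\big(K',\bs((i+1)\delta)\big)\ge\cL^i(K',\bs(i\delta))-C_1\sqrt\theta\,\delta .
\]
Intersect $K'$ with the cells of stage $i+1$. By Lemma \ref{lem:split} and monotonicity, one of those cells satisfies the same bound, up to a further $C_\beta\eps\delta\le\sqrt\theta\,\delta$.

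\medskip\noindent\emph{The last stage.} The accumulated loss is at most $C_1\sqrt\theta<1$, so the induction reaches stage $J$. By Lemma \ref{lem:split}, every partition of $K_n$ into polynomially many parts has a part whose intersection with $K$ satisfies $\cL^J\ge-C_1\sqrt\theta$ at $\bs(\alpha)$. Test this with all input prices equal to $\iota$ and with $p^\out=\theta^{1/4}p+\iota$, where $0\le p\le1$. By (\ref{eq:close}) and (P1), the gap between that part of $K_n^+$ and $\bt$ is at most $C_1\theta^{1/4}$. Since $\theta$ is arbitrary, (i) follows. \qed

\subsection{Backward direction: proof of (ii)}

Fix $k$, take $k$ input probes with $v_j=j/k$, and let $\eta=1$. Here $C_2$ denotes constants that depend only on $k,\sigma,f,\alpha,\bt$ and the dimension bound. Choose, in this order, $\theta$ small, the net and $\iota$ small, $\beta$ large, $\eps$ small, and $J$ large.

We construct cells $K^i$ of stage $i$ and targets $\bs^i=((g_j^i,-v_j)_j,\bt^i)$, for $i=J,\dots,0$, such that
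\begin{equation}\label{eq:back}
\cL^i(K^i,\bs^i)\ge-2k\theta^2 .
\end{equation}
Start with $g_j^J=\theta$ and $\bt^J=\bt$. Since $K_n^+$ carries $\bt$, property (P2) and the bound $r^2/2-r\theta\ge-\theta^2/2$ give a cell with $\cL^J\ge-k\theta^2$.

In the construction below, $g_j$ only grows, and each coordinate of $\bt^i$ drops by at most $C_2\delta$ per stage. So the targets are bounded below. While (\ref{eq:back}) holds they are also bounded above by $C_2$, as one sees by testing a price with one coordinate equal to $1$ and the others equal to $\iota$.

\medskip\noindent\emph{One batch.} Suppose $K^{i+1}$ and $\bs=\bs^{i+1}$ are given. Intersect $K^{i+1}$ with the cells of stage $i$. By Lemma \ref{lem:split}, one such cell $K^i$ has
\[
\cL^{i+1}(K^i,\bs)\ge\cL^{i+1}(K^{i+1},\bs)-C_\beta\eps\delta .
\]
Let $p$ be the minimizer in $\cL^i(K^i,\bs)$, and take $\omega$ and $\chi$ from Proposition \ref{prop:cells}. Testing $p$ at stage $i+1$ gives
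\begin{equation}\label{eq:b1}
\cL^i(K^i,\bs)+\delta\omega\ge\cL^{i+1}(K^{i+1},\bs)-C_\beta\eps\delta .
\end{equation}
In particular $\cL^i(K^i,\bs)\ge-1$, so (\ref{eq:kkt}) applies.

If $r_j>\iota$, then $g_j^*\le g_j$. Otherwise $r_jg_j^*\le C_2\iota$, because $g_j^*\le C_2$ by convexity and (\ref{eq:close}). Likewise $e_j(v_j-v_j^*)\le\iota$. The second inequality in (\ref{eq:chi}) gives $r_j^2\chi(v_j)\le r_jg_j+C_2\iota$. As $g_j\ge\theta$, it follows that
\begin{equation}\label{eq:b2}
\frac1{\chi(v_j)}\ge\frac{r_j}{g_j}-\frac{C_2\iota}{\theta^2}.
\end{equation}

Choose a control that attains $U_{\sigma,f}(\chi,p^\out)$ within $1/\beta$. Let $\ba$ be its statistics, $c$ its cost, and $|c|$ the mass of $c$. Every coordinate of $\ba$ is at most $C_2$. Near optimality, $p\ge\iota$ and $\chi\le\beta$ give $|\ba|+|c|\le C_\beta$. Define
\[
\bt^i=\bt^{i+1}-\delta\ba,\qquad(g_j^i)^2=g_j^2+\delta c_j .
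\]
We have $g_j^i\le g_j+\delta c_j/(2g_j)$ and $S(c,\chi)\ge\sum_jc_j/(2\chi(v_j))$. So (\ref{eq:b2}) implies
\[
-p\cdot(\bs^i-\bs)\ge\delta\big(\omega-C/\beta-C_2\iota\theta^{-2}|c|\big).
\]
Strong convexity gives
\[
\cL^i(K^i,\bs^i)\ge\cL^i(K^i,\bs)-p\cdot(\bs^i-\bs)-\tfrac12|\bs^i-\bs|^2 .
\]
Together with (\ref{eq:b1}), the loss in one stage is at most
\[
\delta\big(C/\beta+C_\beta\eps+C_\beta\theta^{-2}\delta\big)+C_2\iota\theta^{-2}\,\delta|c| .
\]
The sum of $\delta|c|$ over the stages treated so far is at most $\sum_j(g_j^{i+1})^2+C_\beta\delta\le C_2$. By the order of our choices, the total loss stays below $k\theta^2$. This proves (\ref{eq:back}).

\medskip\noindent\emph{The first stage.} Let $b^n=\delta\sum c$, summed over all stages, so that $b^n_j\le(g_j^0)^2$. At stage $0$ the output features and the energy vanish. Apply Lemma \ref{lem:split} to $K^0$, and test the prices $\theta p+\iota$ with $0\le p\le1$. For $\theta$ small and $n$ large, this shows that $K_n$ holds $b^n$ to order $k$, and that every coordinate of $\bt^0$ is at most $1/k$.

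Each chosen control is admissible in Lemma \ref{lem:control}(b) for every profile and every price. Summing over the stages gives
\[
\alpha\,U_{\sigma,f}(\chi,p)+S(b^n,\chi)\ge p\cdot(\bt-\bt^0)\qquad\text{for all }\chi\in\cX\text{ and all }p .
\]
Let $k\to\infty$ along a sufficiently sparse subsequence of $n$. By Lemma \ref{lem:basic}(b), a weak limit $b$ of $b^n$ is carried along a further subsequence. Since $1/\chi$ is continuous, $b$ satisfies (\ref{eq:star}). \qed

\end{document}
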